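# Shortest Honest Confidence Intervals for Causal Effects when Control Variables are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear acyclic structural causal model with an unknown graph and a noise covariance known up to scale. Hult and Zachariah proposed a confidence interval with pointwise coverage for an approximation of the average causal effect. We construct an interval that covers the effect itself, uniformly over all graphs with bounded weights, without any assumption of faithfulness or edge strength. Under independent noise and at every weight matrix, its asymptotic length equals the local minimax bound for uniformly valid intervals, including the constant. The bound is the value of a Gaussian problem on a partially ordered set. We determine when it equals the Wald length, and show that the worst-case price of unknown control variables on a given graph is of the order of the fourth root of the width of this set. A second, explicit interval attains that order in polynomial time.

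## 1 Introduction

A regression on observational data measures a causal effect only if it controls for the right variables. These can sometimes be learned from the data. But a weak dependence may be strong enough to bias the regression while its direction remains undetectable, and a confidence interval has to allow for this. In this paper we determine how long such an interval must be, and construct one of that length.

Let $x$ be an exposure, $y$ an outcome and $z$ a vector of further variables that includes all confounders. We seek the average causal effect

$$\boxed{\gamma=\frac{\partial}{\partial a}\,\mathbb E[y\mid \mathrm{do}(x=a)]}$$

from $n$ independent observations of $(x,y,z)$. The data follow a linear structural causal model (SCM) on an unknown directed acyclic graph (DAG).

**Example: An undecidable control variable.** Let $y=\beta_0x+\beta z+e_y$, with standard normal noise at all three nodes, and join $x$ and $z$ by an edge of weight $h/\sqrt n$. If $z\to x$, then $z$ must be controlled for and $\gamma=\beta_0$. If $x\to z$, then $z$ must be left out and $\gamma=\beta_0+\beta h/\sqrt n$. The two covariance matrices differ by $O(1/n)$, so no test separates them asymptotically. Yet for large $h$ the effects are many standard errors apart. A pointwise coverage guarantee says nothing about this situation.

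**Contribution and related work.** Hult and Zachariah (2020, Theorem 4) state pointwise asymptotic coverage for the effect $\gamma_\circ(\epsilon)$ in a best-fitting $\epsilon$-almost acyclic model. They require $\epsilon>0$ and a unique solution of a nonconvex program, whereas the true effect corresponds to $\epsilon=0$. Theorem 5 below improves on this in four ways.

- The target is the true effect.
- Coverage is uniform, or *honest*, and no uniqueness assumption is needed.
- One interval has the optimal asymptotic length at all weight matrices simultaneously.
- A second honest interval costs $O(nd^2+d^3)$ operations for $d$ variables. It is also exactly optimal whenever the causal order is unique.

Confidence sets for the true effect under Gaussian noise of equal variances were obtained by Strieder et al. (2021) and Strieder and Drton (2023, 2024). Their sets require a search over causal orderings. The likelihood ratio versions use a conservative $\chi^2_d$ critical value, and a more conservative split version is valid in finite samples. When the order is unique, our intervals asymptotically use the $\chi^2_1$ value. Other approaches use non-Gaussianity (Wang et al., 2023), resample a discovery algorithm (Chang et al., 2024), or target a parameter of the selected graph (Gradu et al., 2022).

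The closest work on optimal length is by Zhao (2026). It treats Gaussian models with unknown variances, a known superset of the adjacencies, and triangle faithfulness. Near a generic point with one absent edge, it decides when honesty is free and otherwise determines the optimal constant for two Markov classes within a factor $3.40$. It also gives rates for two weak edges. The confounder-or-mediator example and the use of a small pilot sample both appear there. We obtain the exact constant with any number of absent edges and no genericity condition. Our model and length criterion differ from Zhao's, so neither result contains the other.

We borrow the ordering algorithm of Chen et al. (2019). That weak edges of opposite directions give tangent models was observed by Evans (2020). The proofs also use Le Cam's limit experiments, Hunt–Stein averaging, the random-sign priors of Ingster (see Ingster and Suslina, 2003), and a quadratic-form bound of the kind in Birgé (2001).

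## 2 Problem Formulation

We first describe the models. We then define the target, the length criterion and the quantity that turns out to be the optimal length.

### 2.1 Model Class

The vector $v=(x,y,z^\top)^\top\in\mathbb R^d$ satisfies

$$v=W^\top v+e,\qquad \mathbb E e=0,\qquad \operatorname{Cov}(e)=\sigma^2I. \tag{1}$$

Here $W_{jk}$ is the weight of the edge $j\to k$, the graph of $W$ is acyclic, and $W$ and $\sigma>0$ are unknown. A diagonal noise covariance known up to scale reduces to (1) by rescaling the variables. The dimension $d$ is fixed.

A *model* $P$ consists of $W$ and the law of $e$. For $R<\infty$ and $p>4$, let $\mathcal P(R,p)$ contain the models with $\|W\|\le R$ and $\mathbb E\|e/\sigma\|^p\le R$. The noise coordinates need only be uncorrelated. A model in one of these classes is *regular* if its noise coordinates are independent and none is supported on two points. Regularity does not restrict $W$.

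We also use $x,y$ as node labels. The *ancestral relation* $j\prec k$ means that there is a directed path from $j$ to $k$. The nodes other than $x$ split into

$$A=\{k:k\prec x\},\qquad B=\{k:x\prec k\},\qquad K=\text{the remaining nodes}.$$

A set $D\subseteq K$ is an *upper set* if $j\in D$, $k\in K$ and $j\prec k$ imply $k\in D$. Let $K^*=\{k\in K:k\preceq y\}$. Its *width* $w$ is the largest number of pairwise incomparable elements in it.

For a vector $a$, we write $a_S$ for its restriction to $S$, padded with zeros where needed. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Fix $\alpha\in(0,1/2)$ and put $q_a=\Phi^{-1}(1-a)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $\alpha$ only, and in particular not on $d$.

### 2.2 Target Quantity and Length Criterion

Let $M=(I-W^\top)^{-1}$, so that $v=Me$. The total effect of node $k$ on $y$ is $m_k=M_{yk}$. Put

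$$\gamma=m_x,\qquad s=\|m_B\|.$$

The vector $m_K$ vanishes outside $K^*$.

A sequence $\Gamma=(\Gamma_n)$ of possibly randomized intervals is *honest* if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(R,p)}\mathbb P_P(\gamma\in\Gamma_n)\ge1-\alpha\qquad\text{for all }R<\infty,\ p>4.$$

A sequence of models $P_n$ *approaches* $P$ if it lies in one class $\mathcal P(R,p)$, the law of $e/\sigma$ converges weakly to that under $P$, and $W_n\to W$ with eventually the same ancestral relation as $W$. The asymptotic length at $P$ is

$$L(\Gamma;P)=\sup_{(P_n)\text{ approaching }P}\ \sup_{c>0}\ \limsup_{n\to\infty}\ \mathbb E_{P_n}\min\{\sqrt n\,|\Gamma_n|,c\}. \tag{2}$$

As usual in local minimax theory, the first supremum excludes superefficiency. Coverage is required at all models, including neighbours with a different ancestral relation.

A *Gaussian problem* is a tuple $\pi=(K,\prec,m,\Omega)$. It consists of a finite partially ordered set, a vector $m\in\mathbb R^K$, and the covariance $\Omega$ of a centred Gaussian vector $(\xi_0,\xi)\in\mathbb R\times\mathbb R^K$ with $\xi$ nondegenerate. A *rule* $\mathcal I$ is a measurable, possibly randomized map from $\mathbb R^K$ to closed intervals, which may be empty or unbounded. It has *level* $\alpha$ if

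$$\mathbb P\big(\langle m_D,h\rangle\in\xi_0+\mathcal I(h+\xi)\big)\ge1-\alpha\quad\text{for all }h\in\mathbb R^K\text{ and all upper sets }D. \tag{3}$$

Its *cost* is $\mathbb E|\mathcal I(\xi)|$. Let $\ell_\alpha(\pi)$ be the infimum of the cost over rules of level $\alpha$, and define

$$\boxed{\ell(W)=\ell_\alpha(\pi(W)),\qquad \pi(W)=\big(K,\prec,m_K,\operatorname{diag}(s^2,I)\big).}$$

The vector $h$ represents weak edges between $x$ and $K$, and $D$ lists those that point away from $x$. The observation $h+\xi$ carries no information about $D$.

Our task is to find an honest sequence that minimizes (2) at every regular $P$.

## 3 Results

The results come in two parts. Section 3.1 constructs the intervals and shows that $\ell(W)$ is the optimal length (Theorem 5). It relies on general facts about Gaussian problems, which are proved in Section 3.2.

### 3.1 Derivation of the Confidence Intervals

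Put $n_1=\lceil n/\log n\rceil$, $N=n-n_1$, $\tau=n^{-1/5}$ and $\eta=1/\log n$. The first $n_1$ observations form the *pilot*. We write $\mathbb E_{n_1}$ and $\mathbb E_N$ for averages over the pilot and over the rest. All regressions are least squares without intercept.

**Algorithm 1.**

1. On the pilot, order the nodes by repeatedly choosing one with the smallest residual variance given those already chosen. Regress each node on its predecessors and set coefficients of size at most $\tau$ to zero. Call the result $\bar W$. Compute $A,B,K,K^*,\prec$ and the total effects $\bar m$ from $\bar W$.
2. With $\bar e=(I-\bar W^\top)v$ and $\bar\psi=\bar e_x\,(\langle\bar m_B,\bar e\rangle,\bar e_K)$, put
$$\bar\Omega=\frac{\mathbb E_{n_1}\bar\psi\bar\psi^\top}{(\mathbb E_{n_1}\bar e_x^2)^2}+\eta^2I.$$
Let $\bar\pi=(K,\prec,\bar m_K,\bar\Omega)$, with entries rounded to the nearest multiple of $1/n$. Choose a rule $\mathcal I$ of level $\alpha$ for $\bar\pi$.
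3. On the other $N$ observations, let $\hat\theta$ be the coefficient of $x$ in the regression of $y$ on $(x,v_A,v_K)$. With $F=I-\bar W_{KK}^\top$, let $\hat h$ collect the coefficients of $x$ in the regressions of $Fv_K$ on $(x,v_A)$.
4. Draw an independent standard normal vector $\zeta$, put $(T,Z)=\sqrt N(\hat\theta,\hat h)+\eta\zeta$, and return
$$\Gamma_n=N^{-1/2}\big(T+\mathcal I(Z)+\eta(1+\|Z\|)[-1,1]\big).$$

If $y\in A\cup K$, then $\hat\theta=0$. If a design matrix is singular or the rounded $\bar\Omega$ is not positive definite, we return $\mathbb R$. The estimates below show that this has uniformly vanishing probability. Rounding leaves countably many values of $\bar\pi$, so the choice of $\mathcal I$ is measurable. Its $O(1/n)$ error is absorbed in the error terms.

The algorithm is invariant to a common rescaling of the data, so we take $\sigma=1$. In Lemmas 1–3, the sets $A,B,K$ are those of $\bar W$. All $O$, $o$ and $O_P$ terms there are uniform over $\mathcal P(R,p)$ and over pilots in the following event.

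**Lemma 1.** *There is a pilot event $\mathcal E$ of probability $1-o(1)$ on which every edge of $\bar W$ is an edge of $W$, and*

$$\bar W=W+O(\tau),\qquad \bar\Omega=\Omega+\eta^2I+O(\eta^3).$$

*Here $\psi=e_x(\langle\bar m_B,e\rangle,e_K)$ and $\Omega=\mathbb E\psi\psi^\top$, with $\bar W$ held fixed.*

The pilot may miss weak edges. The next lemma describes what they contribute to the effect.

**Lemma 2.** *Fix a pilot in $\mathcal E$, and let $\theta,h$ be the population versions of $\hat\theta,\hat h$. For some upper set $D$,*

$$\gamma=\theta+\langle\bar m_D,h\rangle+O(\tau\|h\|). \tag{4}$$

*Moreover,*

$$\sqrt N(\hat\theta-\theta,\hat h-h)=\sqrt N\,\mathbb E_N\psi+O_P(\tau). \tag{5}$$

*If $\bar W$ and $W$ have the same ancestral relation, then $h=0$.*

Both lemmas are proved in the supplementary material. The remainder in (4) is proportional to $\|h\|$, which can be estimated. This is what allows uniform coverage without assumptions on edge strength.

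**Lemma 3.** *For any choice of rules of level $\alpha$, Algorithm 1 is honest. If $P_n$ approaches a regular $P$ with matrix $W$, then, uniformly on $\mathcal E$, $\bar\pi\to\pi(W)$ with eventually the same ordered set, and for each $c$*

$$\mathbb E_{P_n}\big[\min\{\sqrt n|\Gamma_n|,c\}\mid\text{pilot}\big]\le\operatorname{cost}(\mathcal I)+o(1). \tag{6}$$

*Proof.* Fix a pilot in $\mathcal E$. We first show that

$$d_{\rm TV}\Big(\operatorname{Law}\big(T-\sqrt N\theta,\ Z-\sqrt Nh\big),\ \mathcal N(0,\bar\Omega)\Big)=o(1). \tag{7}$$

For measurable $f$ with values in $[0,1]$, put $f_\eta(u)=\mathbb Ef(u+\eta\zeta)$. Its derivatives of order $j\le3$ are $O(\eta^{-j})$, uniformly in $f$. Since $\tau/\eta\to0$, the remainder in (5) changes the expectation of $f_\eta$ by $o(1)$.

The vector $\psi$ is centred and has bounded moments of order $2+\delta$, where $\delta=\min(p/2-2,1)$. Replace the summands $\psi/\sqrt N$ one at a time by Gaussian vectors with the same covariance. Taylor terms up to order two cancel in expectation. The remainder at increment $u$ is $O(\eta^{-3})\min(\|u\|^2,\|u\|^3)$, which is $O(\eta^{-3}\|u\|^{2+\delta})$. The total error is therefore $O(\eta^{-3}N^{-\delta/2})=o(1)$.

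This proves (7) with $\Omega+\eta^2I$ in place of $\bar\Omega$. The former has eigenvalues at least $\eta^2$, and the two differ by $O(\eta^3)$. Pinsker's inequality bounds the distance between the two Gaussian laws by $O(\eta)$, which gives (7).

Apply (3) to $\bar\pi$ at $\sqrt Nh$, with the set $D$ of Lemma 2. By (7), with probability at least $1-\alpha-o(1)$,

$$\sqrt N\big(\theta+\langle\bar m_D,h\rangle\big)\in T+\mathcal I(Z).$$

By (4), the left side differs from $\sqrt N\gamma$ by

$$O(\tau)\sqrt N\|h\|\le O(\tau)\big(\|Z\|+O_P(1)\big).$$

This is at most $\eta(1+\|Z\|)$ with probability $1-o(1)$. Honesty follows.

Now let $P_n$ approach $P$. For large $n$, on $\mathcal E$, the graph of $\bar W$ contains that of $W$ and is contained in that of $W_n$. All three then have the same ancestral relation, so $h=0$. Also $\bar m\to m$. Uniform integrability and independence under $P$ give $\mathbb E_{P_n}e_x^2e_je_k\to 1\{j=k\}$ for $j,k\ne x$. Hence $\bar\pi\to\pi(W)$. Finally, (6) follows from (7) with $h=0$, since $N/n\to1$ and $\eta(1+\|Z\|)=o_P(1)$. ∎

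Conversely, every honest sequence yields rules for the Gaussian problem.

**Lemma 4.** *If $\Gamma$ is honest and $P$ is regular, then $L(\Gamma;P)\ge\ell(W)$. If $P$ is Gaussian, honesty over Gaussian models suffices.*

*Proof.* Write $L=L(\Gamma;P)$ and assume $L<\infty$. Under $P$,

$$(T_n,Z_n)=\sqrt n\,\mathbb E_n\big[e_x(\langle m_B,e\rangle,e_K)\big]\xrightarrow{d}\mathcal N(0,\operatorname{diag}(s^2,I)),$$

where $\mathbb E_n$ is the full sample average. For each $t\in\mathbb R$, $h\in\mathbb R^K$ and upper set $D$, Lemma 11 in the supplementary material gives models $P_n^{t,h,D}$ with effect $\gamma+(t+\langle m_D,h\rangle)/\sqrt n$. Their log-likelihood ratio against $P$ is

$$tT_n/s^2+\langle h,Z_n\rangle-\tfrac12\big(t^2/s^2+\|h\|^2\big)+o_P(1). \tag{8}$$

If $s=0$, we take $t=0$ and omit the terms in $t$. The leading terms of (8) do not depend on $D$.

We may assume that $\Gamma_n$ is closed and nonempty. Along a subsequence, the endpoints of $\sqrt n(\Gamma_n-\gamma)$, viewed in $[-\infty,\infty]^2$, converge in law under $P$ jointly with $(T_n,Z_n)$. Conditioning on the limit of $(T_n,Z_n)$ defines a randomized interval $\mathcal J(\cdot,\cdot)\subseteq\mathbb R$.

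By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_n^{t,h,D}$ is the limit under $P$ weighted by the limiting likelihood ratio. By (8), this shifts the mean of the Gaussian pair and leaves the conditional law of the endpoints unchanged. The limiting interval is thus $\mathcal J(t+\xi_0,h+\xi)$.

Containing a given point is a closed condition on the endpoints, and length is lower semicontinuous. Also, $P_n^{t,0,\emptyset}$ approaches $P$. The portmanteau theorem and monotone convergence in $c$ give, for all $t,h,D$,

$$\mathbb P\big(t+\langle m_D,h\rangle\in\mathcal J(t+\xi_0,h+\xi)\big)\ge1-\alpha,\qquad \mathbb E|\mathcal J(t+\xi_0,\xi)|\le L. \tag{9}$$

If $s=0$, then $\mathcal J(0,\cdot)$ is a rule of level $\alpha$ and cost at most $L$, and we are done.

Otherwise, let $U$ be independent and uniform on $[-a,a]$, and put $\mathcal I(u)=\mathcal J(U,u)-U$. The event in (3) is the event in (9) with $t=U-\xi_0$. Given $\xi_0$, the law of this $t$ is within $|\xi_0|/(2a)$ of the law of $U$ in total variation. So $\mathcal I$ has level $\alpha+s/a$.

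Put $g(t)=\mathbb E|\mathcal J(t,\xi)|$. Integrating $\mathbb Eg(t+\xi_0)\le L$ over $|t|\le a+\sqrt a$ gives

$$\operatorname{cost}(\mathcal I)=\frac1{2a}\int_{-a}^ag\le\frac{(1+a^{-1/2})L}{\mathbb P(|\xi_0|\le\sqrt a)}.$$

Let $a\to\infty$ and use the continuity of $\ell_\alpha$ in $\alpha$ (Lemma 9). ∎

*Remark.* By (9) with $t=0$, the limiting interval contains both $0$ and $\langle m_K,h\rangle$ with probability at least $1-2\alpha$. If (2) included neighbours with other ancestral relations, it would therefore be infinite for every honest sequence whenever $m_K\ne0$.

We use two choices of rule in step 2.

- $\Gamma^\star$ uses a rule of cost at most $\ell_\alpha(\bar\pi)+1/n$.
- $\Gamma^\circ$ uses the explicit rule (11) below, with a partition of $K^*$ into as few chains as possible.

A *chain* is a totally ordered subset. The smallest number of chains equals the width (Dilworth, 1950), and such a partition is found by one bipartite matching (Fulkerson, 1956). The main result follows.

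**Theorem 5.** *Both $\Gamma^\star$ and $\Gamma^\circ$ are honest. For every regular model $P$, with matrix $W$:*

1. *The sequence $\Gamma^\star$ is optimal:*
$$\boxed{L(\Gamma^\star;P)=\ell(W)=\min_{\Gamma\text{ honest}}L(\Gamma;P).}$$
*For Gaussian $P$, the minimum is unchanged if honesty is required only over Gaussian models.*
2. *The sequence $\Gamma^\circ$ needs $O(nd^2+d^3)$ arithmetic operations and standard function evaluations, and*
$$L(\Gamma^\circ;P)\lesssim s+w^{1/4}\|m_K\|.$$
3. *If $m_K=0$, which holds in particular when the causal order is unique, then*
$$L(\Gamma^\circ;P)=\ell(W)=2q_{\alpha/2}s.$$
*If also $s>0$, then $\mathbb P_P(\gamma\in\Gamma_n^\circ)\to1-\alpha$.*

*Proof.* Honesty is Lemma 3. By (6) and Lemma 9, $L(\Gamma^\star;P)\le\ell(W)$. Together with Lemma 4, this proves part 1.

For disjoint sets $K_1,\dots,K_r\subseteq K$, put

$$\rho(K_1,\dots,K_r)=\Big(\sum_{i=1}^r\|m_{K_i}\|^{4/3}\Big)^{3/4}.$$

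For the chains used by $\Gamma^\circ$, Lemma 3, Theorem 7 and Hölder's inequality give

$$L(\Gamma^\circ;P)\lesssim s+\rho(K_1,\dots,K_w)\le s+w^{1/4}\|m_K\|. \tag{10}$$

The sample moments cost $O(nd^2)$. The ordering is a pivoted Cholesky factorization. It costs $O(d^3)$, as do the regressions, the transitive closure, the matching and the rule (11). This proves part 2.

If $m_K=0$, then $\bar m_K\to0$. The cost bound of Theorem 7 tends to $2q_{\alpha/2}s$, and Theorem 8 and Lemma 4 give the reverse inequalities. Under $P$, on $\mathcal E$, eventually $h=0$ and $\theta=\gamma$. By (7), $T-\sqrt N\gamma$ converges to $\mathcal N(0,s^2)$, while the radius (11) converges in probability to $q_{\alpha/2}s$. This proves part 3. ∎

To interpret the bound, put $s_A^2=s^2+\|m_K\|^2$. Under independent noise, this is the asymptotic variance of least squares with the valid control set $A$, whose residual is $\langle m_{B\cup K},e\rangle$.

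**Corollary 6.**

1. *$\ell(W)\ge2q_{\alpha/2}s$, with equality if and only if $m_K=0$.*
2. *If $K^*$ is a disjoint union of mutually incomparable chains $K_1,\dots,K_w$, then for regular $P$*
$$\ell(W)\asymp L(\Gamma^\circ;P)\asymp s+\rho(K_1,\dots,K_w).$$
3. *For every DAG with $w\ge1$,*
$$\sup_W\frac{\ell(W)}{s_A}\asymp w^{1/4},$$
*where $W$ ranges over matrices with exactly this graph and $s_A>0$. The same holds with $L(\Gamma^\circ;P)$, for regular $P$, in place of $\ell(W)$.*

*Proof.* Parts 1 and 2 follow from Theorem 8 and (10). The upper bound in part 3 follows from (10). Theorem 8 with the single block $K$ gives $\ell(W)\gtrsim s_A$, which settles $w=1$.

For $w\ge2$, choose $w$ pairwise incomparable nodes of $K^*$. None of them is $y$. Prescribe $m_k=\lambda$ on these nodes, and $m_k=1$ on $y$ and its other ancestors. On edges $k\to j$ with $j\preceq y$, set $W_{kj}=m_k/(n_km_j)$, where $n_k$ counts such edges out of $k$. Give all other edges weight one. The recursion $m_k=\sum_jW_{kj}m_j$ for $k\ne y$ shows that $W$ has the prescribed effects.

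Theorem 8 with singleton blocks gives $\ell(W)\gtrsim\lambda w^{3/4}$, while $s_A/\lambda\to w^{1/2}$ as $\lambda\to\infty$. ∎

### 3.2 Gaussian Intervals on a Partially Ordered Set

In this section, $\pi=(K,\prec,m,\Omega)$ is any Gaussian problem, $s^2=\operatorname{Var}\xi_0$ and $V=\operatorname{Cov}\xi$.

Take disjoint chains that cover the support of $m$, and let $\rho$ be their value $\rho(K_1,\dots,K_r)$. Lemma 10 in the supplementary material gives an explicit matrix $Q\succeq0$ such that

$$\langle m_D,h\rangle^2\le h^\top Qh\quad\text{for all $h$ and upper sets }D,\qquad\|Q\|_F\le12\rho^2.$$

Put $\omega^2=\|V^{1/2}QV^{1/2}\|_F=(\operatorname{tr}QVQV)^{1/2}$ and $\alpha'=\alpha\omega/(2s+2\omega)$. Define $\mathcal I(u)$ to be the interval centred at zero with radius

$$q_{(\alpha-\alpha')/2}\,s+\Big[2\big(u^\top Qu-\operatorname{tr}QV\big)+\omega^2\big(1+4\log\tfrac1{\alpha'}\big)\Big]_+^{1/2}. \tag{11}$$

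If $\omega=0$, the radius is $q_{\alpha/2}s$.

**Theorem 7.** *For any $\alpha\in(0,1)$, the rule (11) has level $\alpha$. Its cost is at most*

$$G(s,\omega)=2q_{(\alpha-\alpha')/2}\,s+4\omega\big(1+\log\tfrac1{\alpha'}\big)^{1/2}.$$

*With $G(s,0)=2q_{\alpha/2}s$, the function $G$ is continuous on $[0,\infty)^2$, and $G(s,\omega)\lesssim s+\|V\|^{1/2}\rho$.*

*Proof.* If $\omega=0$, then $m=0$ and the level and cost are immediate. Let $\omega>0$ and put $U=(h+\xi)^\top Q(h+\xi)-\operatorname{tr}QV$. Diagonalizing $V^{1/2}QV^{1/2}$ gives

$$U=\sum_j\lambda_j\big((g_j+\mu_j)^2-1\big),\qquad \sum_j\lambda_j^2=\omega^4,\qquad\sum_j\lambda_j\mu_j^2=h^\top Qh,$$

with independent standard normal $g_j$. For $t=1/(2\omega^2)$ we have $0\le2t\lambda_j\le1$. Using $\log(1+a)\ge a-a^2/2$,

$$\log\mathbb E\exp(-tU)=\sum_j\Big(t\lambda_j-\tfrac12\log(1+2t\lambda_j)-\frac{t\lambda_j\mu_j^2}{1+2t\lambda_j}\Big)\le\frac14-\frac t2\,h^\top Qh.$$

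By Markov's inequality, with probability at least $1-\alpha'$,

$$h^\top Qh\le2U+\omega^2\big(1+4\log\tfrac1{\alpha'}\big).$$

The second term of (11) then bounds $|\langle m_D,h\rangle|$. The first term bounds $|\xi_0|$ with probability at least $1-\alpha+\alpha'$. This proves (3).

At $h=0$, $\mathbb EU^2=2\omega^4$. Jensen's inequality and $2\sqrt2+1\le4$ give the cost bound. The function $G$ is homogeneous of degree one and continuous on the segment $s+\omega=1$. Hence it is continuous everywhere and $G\lesssim s+\omega$. Finally, $\omega^2\le12\|V\|\rho^2$. ∎

**Theorem 8.** *Let $\Omega=\operatorname{diag}(s^2,I)$. If $K_1,\dots,K_r\subseteq K$ are disjoint and no element of one is comparable with an element of another, then*

$$\ell_\alpha(\pi)\ge\tfrac12(1-2\alpha)^{3/2}\rho(K_1,\dots,K_r).$$

*Moreover, $\ell_\alpha(\pi)\ge2q_{\alpha/2}s$, with equality if and only if $m=0$.*

*Proof.* Discard blocks with $\mu_i=\|m_{K_i}\|=0$, and assume some remain. Put $\kappa=(1-2\alpha)^{1/2}$ and $a_i=\kappa(\mu_i/\rho)^{1/3}$. Then $\sum a_i^4=\kappa^4$ and $\sum a_i\mu_i=\kappa\rho$. For signs $\varepsilon_i$, let

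$$h_\varepsilon=\sum_i\varepsilon_ia_i\,m_{K_i}/\mu_i.$$

Let $D_+$ and $D_-$ be the upper sets generated by the blocks of positive and negative sign. Neither meets a block of the other sign. Hence $\langle m_{D_+}-m_{D_-},h_\varepsilon\rangle=\kappa\rho$. By (3), any rule of level $\alpha$ has $|\mathcal I(h_\varepsilon+\xi)|\ge\kappa\rho$ with probability at least $1-2\alpha=\kappa^2$.

For independent uniform signs, the $\chi^2$ divergence of the law of $h_\varepsilon+\xi$ from that of $\xi$ is

$$\prod_i\cosh(a_i^2)-1\le \exp(\kappa^4/2)-1\le\kappa^4.$$

Their total variation distance is thus at most $\kappa^2/2$. So $|\mathcal I(\xi)|\ge\kappa\rho$ with probability at least $\kappa^2/2$, which proves the first claim.

If $m=0$, the constant rule $\mathcal I_0=[-q_{\alpha/2}s,q_{\alpha/2}s]$ has level $\alpha$. For $s=0$, the second claim now follows from the first, applied to the single block $K$.

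For $s>0$, let $\phi_s$ be the density of $\xi_0$ and put $\lambda=\phi_s(q_{\alpha/2}s)$. Condition (3) at $h=0$ gives

$$\mathbb E\int_{\mathcal I(\xi)\triangle\mathcal I_0}|\phi_s-\lambda|=\int_{\mathcal I_0}(\phi_s-\lambda)-\mathbb E\int_{\mathcal I(\xi)}(\phi_s-\lambda)\le\lambda\big(\operatorname{cost}(\mathcal I)-2q_{\alpha/2}s\big).$$

So the cost is at least $2q_{\alpha/2}s$.

Suppose the costs of rules $\mathcal I_j$ of level $\alpha$ tend to this value. Then any fixed nondegenerate Gaussian measure of $\mathcal I_j(\xi)\triangle\mathcal I_0$ tends to zero in probability. By absolute continuity, the same holds with $m+\xi$ in place of $\xi$. The coverage in (3) at $h=m$ and $D=K$ therefore tends to $\mathbb P(\|m\|^2-\xi_0\in\mathcal I_0)$. This is less than $1-\alpha$ unless $m=0$. ∎

**Lemma 9.** *The map $\alpha\mapsto\ell_\alpha(\pi)$ is continuous on $(0,1)$. If $\pi_j\to\pi$ on a fixed ordered set and $\pi$ has $\Omega=\operatorname{diag}(s^2,I)$, then $\limsup_j\ell_\alpha(\pi_j)\le\ell_\alpha(\pi)$.*

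*Proof.* The map is finite by Theorem 7. It is convex because one can randomize between rules. Hence it is continuous.

Let $\mathcal I$ have level $\alpha-\delta$ for $\pi$. In problem $\pi_j$, put $\lambda_j^2=\|V_j\|\to1$, with $\lambda_j=1$ if $K$ is empty. Draw $\zeta\sim\mathcal N(0,\lambda_j^2I-V_j)$ and set

$$u'=(u+\zeta)/\lambda_j,\qquad\mathcal I_j(u)=\mathcal I(u')+\delta(1+\|u'\|)[-1,1].$$

At $u=h+\xi$ we have $u'=h/\lambda_j+\xi'$ with $\xi'$ standard normal. Gaussian regression of $\xi_0$ on $\xi'$ gives $\xi_0=\xi_0'+o_P(1)$, where $\xi_0'\sim\mathcal N(0,s^2)$ is independent of $\xi'$.

With probability at least $1-\alpha+\delta$, the interval $\mathcal I(u')$ contains $\langle m_D,h\rangle/\lambda_j-\xi_0'$. This differs from the point to be covered in $\pi_j$ by

$$o(1)\|h\|+o_P(1)\le o(1)\|u'\|+o_P(1),$$

uniformly in $h$ and $D$. So $\mathcal I_j$ has level $\alpha$ for large $j$. Its cost is at most $\operatorname{cost}(\mathcal I)+2\delta(1+|K|^{1/2})$. Take the infimum over $\mathcal I$ and let $\delta\to0$. ∎

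## 4 Illustrations

The following values are computed analytically, with $\alpha=0.05$. The first two graphs are from Hult and Zachariah (2020).

**A mediator.** Let $x\to y$, $x\to z_1$, $z_1\to z_2$ and $z_1\to y$, the last with weight $1.2$. Then $K=\emptyset$ and $s^2=2.44$, so $\ell(W)\approx6.12$. The explicit interval attains this value. It corresponds to the $\chi^2_1$ critical value $3.84$, whereas the $\chi^2_4$ critical value is $9.49$.

**A collider.** Let $x\leftarrow z_2\to y$ and $x\to z_1\leftarrow y$. Then $s=0$, $K=\{y\}$ and $m_y=1$. A rule must cover both $0$ and $h$, and the solution is the interval of Pratt (1961),

$$\mathcal I(u)=[\min(0,u-q_\alpha),\ \max(0,u+q_\alpha)].$$

Indeed, the Neyman–Pearson lemma gives $\mathbb P(h\in\mathcal I(\xi))\ge\Phi(q_\alpha-|h|)$ for every rule of level $\alpha$, and Pratt's rule has equality for $h\neq0$. Integrating over $h$ yields

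$$\ell(W)=2\big((1-\alpha)q_\alpha+\Phi'(q_\alpha)\big)\approx3.33.$$

The usual interval with the correct control variable $z_2$ has scaled length $3.92$.

**Many causes of the outcome.** Let the only edges be $x\to y$ and $z_k\to y$, the latter with weights $\beta_k$. Corollary 6 gives

$$\ell(W)\asymp1+\Big(\sum_k|\beta_k|^{4/3}\Big)^{3/4}.$$

No $z_k$ is adjacent to $x$, but each could be a weak confounder or a weak mediator, and an honest interval must allow for all of these possibilities.

## 5 Conclusion

We have determined the optimal asymptotic length of an honest confidence interval for the average causal effect in a linear SCM with unknown control variables. One interval attains it at every weight matrix. An explicit polynomial-time interval attains it when $m_K=0$, and has the optimal worst-case order on every graph.

The results are asymptotic in fixed dimension. Both intervals use a vanishing amount of added noise, and the tuning sequences were chosen for the proofs rather than for small samples. Optimality is among intervals, not arbitrary sets. For non-Gaussian noise, the lower bound applies to methods that stay valid when the noise is merely uncorrelated. The rule in $\Gamma^\star$ is defined by an infimum, and computing it efficiently for a general partial order remains open.

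## References

- Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS.
- Chang, T.-H., Guo, Z. and Malinsky, D. (2024). Post-selection inference for causal effects after causal discovery. arXiv:2405.06763.
- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. Math.* 51.
- Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48.
- Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* 7.
- Gradu, P., Zrnic, T., Wang, Y. and Jordan, M. I. (2022). Valid inference after causal discovery. arXiv:2208.05949.
- Hult, L. and Zachariah, D. (2020). Inference of causal effects when control variables are unknown. arXiv:2012.08154.
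- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.
- Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298.
- Strieder, D. and Drton, M. (2024). Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328.
- Strieder, D., Freidling, T., Haffner, S. and Drton, M. (2021). Confidence in causal discovery with linear causal models. arXiv:2106.05694.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
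- Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

## 6 Supplementary Material

### 6.1 Lemmas and proofs

Since $M=\sum_{j<d}(W^\top)^j$ and $M^{-1}$ are bounded on $\mathcal P(R,p)$, the covariance $C=MM^\top$ ranges over a compact set of positive definite matrices. Regression coefficients, residual covariances and triangular factors are smooth functions of $C$, with bounded derivatives near this set.

*Proof of Lemma 1.* Put $\delta=n^{-9/20}$. Let $\mathcal E$ be the event that all second pilot moments of $e$ are within $\delta$ of their expectations, and all fourth pilot moments are within $\eta^3$ of theirs.

Chebyshev's inequality handles the second moments. For the fourth moments, use $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$, valid for independent centred variables and $1\le r\le2$ (von Bahr and Esseen, 1965), with $r=\min(p/4,2)>1$. Together these give $\mathbb P(\mathcal E)=1-o(1)$.

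Work on $\mathcal E$. For any proper subset $S$ of the nodes, the first node outside $S$ in a true causal order has all its parents in $S$. Its population residual variance given $v_S$ is at most one. So each node chosen in step 1 has population residual variance at most $1+O(\delta)$. Multiplying these variances gives $\det C_{SS}\le1+O(\delta)$ for every initial segment $S$ of the chosen order.

Every principal submatrix of $M$ has determinant one. With $Y=M_{SS}^{-1}M_{SS^c}$,

$$\det C_{SS}=\det(I+YY^\top)\ge1+\|Y\|_F^2.$$

Hence $M_{SS^c}=O(\sqrt\delta)$ for each initial segment. It follows that $M=M'+O(\sqrt\delta)$, where $M'$ is unit lower triangular in the chosen order.

The pilot second moment matrix of $v$ is therefore $M'M'^\top+O(\sqrt\delta)$. Its unit triangular Cholesky factor is $(I-\hat W^\top)^{-1}$, where $\hat W$ holds the coefficients before thresholding. Thus $\hat W=W+O(\sqrt\delta)$. Since $\sqrt\delta=o(\tau)$, thresholding keeps only true edges and gives $\bar W=W+O(\tau)$.

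Finally, $\bar e=(I+O(\tau))e$ and $\tau=o(\eta^3)$. The moment bounds defining $\mathcal E$ then give the claim on $\bar\Omega$. ∎

*Proof of Lemma 2.* A tilde denotes the residual from the population regression on $v_A$. Put $u=F\tilde v_K$, $\Lambda=\operatorname{Cov}(u)$ and $\nu=\operatorname{Var}(\tilde x)$. Write the population regression of $y$ as

$$\tilde y=\theta\tilde x+\langle\beta,u\rangle+r,\qquad r\text{ uncorrelated with }(x,v_A,v_K).$$

Hold $A,B,K,F$ fixed, and first evaluate these quantities in the model $v=\bar Me$, where $\bar M=(I-\bar W^\top)^{-1}$. There, $A$, $A\cup K$ and $A\cup K\cup\{x\}$ are closed under taking parents. Hence

$$\tilde x=e_x,\qquad u=e_K,\qquad\beta=\bar m_K,\qquad r=\langle\bar m_B,e\rangle. \tag{12}$$

The covariance of that model is $\bar C=C+O(\tau)$. So in the true model,

$$\nu=1+O(\tau),\qquad\Lambda=I+O(\tau),\qquad\beta=\bar m_K+O(\tau).$$

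Let $D$ consist of the true descendants of $x$ in $K$, and put $J=K\setminus D$. Every edge of $\bar W$ is a true edge. Therefore $D$ is an upper set, $F_{JD}=0$, the nodes of $A$ are true ancestors of $x$, and those of $B$ are true descendants.

In particular, the true parents of $x$ lie in $A\cup J$, and $e_x$ is uncorrelated with $v_{A\cup J}$. Since $u_J=F_{JJ}\tilde v_J$ with $F_{JJ}$ invertible,

$$\tilde x=e_x+\langle a,u_J\rangle$$

for some vector $a$. Put $g=\mathbb E[ue_x]$, so that $g_J=0$. By the definition of $h$,

$$\nu h=\mathbb E[u\tilde x]=g+\Lambda_{KJ}\,a.$$

The rows in $J$ give $a=\nu\Lambda_{JJ}^{-1}h_J$. The rows in $D$ then give

$$g_D=\nu\big(h_D-\Lambda_{DJ}\Lambda_{JJ}^{-1}h_J\big)=h_D+O(\tau\|h\|).$$

The variable $e_x$ lies in the span of $(x,v_A,v_K)$, so it is uncorrelated with $r$. Hence

$$\gamma=\mathbb E[ye_x]=\mathbb E[\tilde ye_x]=\theta+\langle\beta,g\rangle,$$

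which proves (4). If the ancestral relations agree, then $D=\emptyset$ and $a=0$, so $h=0$.

For (5), write $(\theta,h)=f(C)$ and $S_N=\sqrt N(\mathbb E_Nee^\top-I)=O_P(1)$. By smoothness,

$$\sqrt N(\hat\theta-\theta,\hat h-h)=f'(C)[MS_NM^\top]+O_P(N^{-1/2})=f'(\bar C)[\bar MS_N\bar M^\top]+O_P(\tau).$$

Differentiating the normal equations shows that the coefficient of $x$ has influence function $x^\perp r^\perp/\operatorname{Var}(x^\perp)$. Here $x^\perp$ is the residual of $x$ on the other regressors, and $r^\perp$ is the residual of the response. By (12), at $\bar C$ we have $x^\perp=e_x$ in all the regressions, and the response residuals are $\langle\bar m_B,e\rangle$ and $e_K$. The leading term is therefore

$$\Big(\sum_{k\in B}\bar m_k(S_N)_{kx},\ (S_N)_{Kx}\Big)=\sqrt N\,\mathbb E_N\psi.\qquad∎$$

**Lemma 10.** *Let the disjoint chains $K_1,\dots,K_r$ cover the support of $m$, and put $\rho=\rho(K_1,\dots,K_r)$. There is an explicit $Q\succeq0$ with $\|Q\|_F\le12\rho^2$ and $\langle m_D,h\rangle^2\le h^\top Qh$ for all $h$ and all upper sets $D$.*

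*Proof.* Discard nodes with $m_k=0$, and take $Q=0$ if none remain. List one chain as $k_1\succ\dots\succ k_b$, and let $\mu$ be the norm of $m$ on it. An upper set meets the chain in $\{k_1,\dots,k_j\}$ for some $j\ge0$.

Put $t_j=\sum_{i\le j}m_{k_i}^2/\mu^2$, and define $f_h=\mu h_{k_i}/m_{k_i}$ on $(t_{i-1},t_i]$. The map $h\mapsto f_h$ is an isometry from the coordinates of the chain into $L^2[0,1]$, and

$$\sum_{i\le j}m_{k_i}h_{k_i}=\mu\int_0^{t_j}f_h.$$

Take the orthonormal basis $\varphi_1=1$ and $\varphi_l(t)=\sqrt2\cos(\pi(l-1)t)$ for $l\ge2$. It satisfies $|\int_0^t\varphi_l|\le1/l$. Since $\sum_l l^{-4/3}\le4$, the Cauchy–Schwarz inequality gives

$$\Big(\int_0^tf_h\Big)^2\le4\sum_{l\ge1}l^{-2/3}\langle f_h,\varphi_l\rangle^2\le4\,h^\top Hh,$$

where the symmetric matrix $H$ is defined by

$$h^\top Hh=\sum_{l\le b}l^{-2/3}\langle f_h,\varphi_l\rangle^2+b^{-2/3}\sum_{i\le b}h_{k_i}^2.$$

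The first part of $H$ is a compression of an operator of Hilbert–Schmidt norm at most $2$. The second has Frobenius norm $b^{-1/6}\le1$. So $\|H\|_F\le3$.

Let $H_i$ and $\mu_i$ be these objects for chain $i$, and set $Q=4\rho^{4/3}\sum_i\mu_i^{2/3}H_i$. By Cauchy–Schwarz again,

$$\langle m_D,h\rangle^2\le4\Big(\sum_i\mu_i(h^\top H_ih)^{1/2}\Big)^2\le h^\top Qh.$$

The $H_i$ occupy disjoint blocks, so $\|Q\|_F\le12\rho^{4/3}(\sum_i\mu_i^{4/3})^{1/2}=12\rho^2$. ∎

**Lemma 11.** *Let $P$ be regular, $h\in\mathbb R^K$, $D$ an upper set, and $t\in\mathbb R$, with $t=0$ if $s=0$. For large $n$ there are models $P_n^{t,h,D}$, all in one class $\mathcal P(R,p)$, with effect $\gamma+(t+\langle m_D,h\rangle)/\sqrt n$ and log-likelihood ratio (8). If $h=0$, they approach $P$. If $P$ is Gaussian, they can be chosen Gaussian.*

*Proof.* Let $\Delta$ be zero except for the entries

$$\Delta_{kx}=tm_k/s^2\ \ (k\in B),\qquad\Delta_{kx}=h_k\ \ (k\in D),\qquad\Delta_{xk}=h_k\ \ (k\in K\setminus D),$$

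where the first group is zero if $s=0$.

Both $B\cup D$ and $\{x\}\cup B\cup D$ are closed under taking descendants. So $W$ has a causal order that lists $A\cup(K\setminus D)$, then $x$, then $B\cup D$. In this order, $M_n=M(I+\Delta/\sqrt n)$ is unit lower triangular. Thus $M_n=(I-W_n^\top)^{-1}$ for an acyclic $W_n\to W$, and $(M_n)_{yx}$ is the stated effect.

If $h=0$, then $\Delta^2=0$ and $W_n^\top=W^\top+\Delta(I-W^\top)/\sqrt n$. This changes only edges from $x$ or its parents into $B$. For large $n$, the ancestral relation is therefore unchanged.

We keep $v=Me$ and change the law of $e$ so that it has mean zero and covariance

$$(I+\Delta/\sqrt n)(I+\Delta/\sqrt n)^\top=I+S_n/\sqrt n,\qquad S_n=\Delta+\Delta^\top+\Delta\Delta^\top/\sqrt n.$$

Then $v=M_ne'$, where $e'=(I+\Delta/\sqrt n)^{-1}e$ has identity covariance. This is a model (1) with matrix $W_n$.

Let $g_{nj}$ be $e_j1\{|e_j|\le n^{1/8}\}$, centred and then scaled so that $\mathbb E[g_{nj}e_j]=1$. By regularity, $1,e_j,e_j^2$ are linearly independent. So there is a bounded function $u_j$ of $e_j$ with $\mathbb Eu_j=\mathbb E[u_je_j]=0$ and $\mathbb E[u_je_j^2]=1$. Relative to its law under $P$, give $e$ the density $1+f_n/\sqrt n$, where

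$$f_n=\sum_{j<k}(S_n)_{jk}\,g_{nj}g_{nk}+\sum_j(S_n)_{jj}\,u_j.$$

Independence gives $\mathbb Ef_n=0$, $\mathbb E[f_ne]=0$ and $\mathbb E[f_nee^\top]=S_n$, as required. Since $\sup|f_n|=O(n^{1/4})$, the density tends uniformly to one. Hence the $p$th moments of $e'$ stay bounded, and its law converges to that of $e$ under $P$.

In $L^2(P)$,

$$f_n\to f=e_x\big(t\langle m_B,e\rangle/s^2+\langle h,e_K\rangle\big).$$

Thus $\sqrt n\,\mathbb E_n(f_n-f)\to0$ and $\mathbb E_nf_n^2\to\mathbb Ef^2$ in probability. Expanding the logarithm, with $\sup|f_n|/\sqrt n\to0$, gives the log-likelihood ratio

$$\sqrt n\,\mathbb E_nf-\tfrac12\mathbb Ef^2+o_P(1),$$

which is (8).

If $P$ is Gaussian, we may instead give $e$ the law $\mathcal N(0,I+S_n/\sqrt n)$. Since $\Delta+\Delta^\top$ has zero diagonal, this smooth family has the same score $f$, and (8) holds again. ∎
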